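# Optimal designs for adaptive confidence sets in high dimensional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse linear regression, an honest confidence set can usually adapt to the sparsity only if the parameters within some margin of the sparser classes are removed. We ask how small these margins become when the statistician chooses the design. For two sparsities $S_0\le S_1/2$, the best squared margin over all deterministic designs with normalised columns is of order $\sqrt{S_1\log(ep/S_1)}/n$, against $\min(S_1\log p,\sqrt n)/n$ for Gaussian designs. No margin is needed when $S_0\log(p)/n$ exceeds this order. For any geometrically growing scale of sparsities, we characterise up to constants the sequences of margins that a single design can deliver. Serving all dyadic sparsities up to $\bar S\ge\log^3(ep)$ costs a factor of exact order $\log \bar S\sqrt{\log\log \bar S}$. The optimal confidence sets require one lasso and $O(np)$ further operations. The lower bounds hold for every design, and use the difference of two posterior draws as a prior.

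## 1 Introduction

We observe
$$Y=X\theta+\epsilon ,$$
with an $n\times p$ design $X$, an unknown $\theta\in\mathbb R^p$ and a noise vector $\epsilon$. Let $l_0(S)$ be the set of vectors with at most $S$ non-zero entries, and put
$$\ell=\log(ep),\qquad H(S)=S\log(ep/S).$$

On a well conditioned design, the lasso estimates any $\theta\in l_0(S)$ with squared error of order $S\ell/n$, without knowing $S$. One would like a confidence set whose squared diameter behaves in the same way. The obstacle is that a vector with many small entries may be indistinguishable from $0$. If coverage is required on $l_0(S_1)$ and a small diameter on $l_0(S_0)$, one must in general discard the vectors of $l_0(S_1)\setminus l_0(S_0)$ that lie within a *margin* $\rho$ of $l_0(S_0)$.

Carpentier [7] studies this problem for fixed designs with bounded sparse eigenvalues, first for two sparsities and then for a scale of sparsities, with one margin per level. In her applications, image compression and linear bandits, the rows of $X$ are selected by the user. This suggests the following question.

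*Which margins can be obtained by a good choice of the design, and can one design be best for all sparsities at once?*

For estimation the answer is simple: a typical Gaussian matrix is rate optimal among all designs, simultaneously for all sparsities with $H(S)$ small compared with $n$ [6, 17]. For confidence sets we show that the Gaussian matrix is polynomially suboptimal, and that the different sparsities compete for the observations.

## 2 Literature review

Nickl and van de Geer [13] found the optimal margin for designs with i.i.d. entries (Table 1). Paper [7] proposes a computable procedure with the same margins for fixed designs, and introduces the model with many sparsity indexes. Later work covers the estimation of the loss [5] and the testing of sparsity [8] under random designs.

The underlying detection problem was solved for incoherent designs in [3, 12]. Verzelen [17] optimises over designs, but takes the best design for estimation and the *worst* design for testing.

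The closest work is by Arias-Castro [2]. He shows that repeating a few random sign vectors detects any fixed vector with $n\|\theta\|^2\to\infty$, if the error is averaged over the draw of the design. We take the idea of replication from there. His Section 4.4 raises the problem of avoiding this averaging, and gives the usual compressed sensing designs as the only known remedy. To our knowledge, the best rate over deterministic designs was not known, for detection or for confidence sets.

| Design and indexes | Optimal $n\rho^2$, when a margin is needed |
|---|---|
| i.i.d. entries, $p\ge n$, two indexes [13] | $\min(S_1\ell,\sqrt n)$ |
| Best deterministic design, two indexes | $\sqrt{H(S_1)}$ |
| Best deterministic design, all dyadic $S\le\bar S$, common penalty | $\sqrt{H(S)}\,\log \bar S\,\sqrt{\log\log \bar S}$ |

*Table 1: Orders of the squared margins. The last two lines are proved here.*

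Our main result, Theorem 5.2, gives a necessary and sufficient condition for a sequence of margins to be attainable. The last two lines of Table 1 are special cases. Theorem 5.1 also quantifies the gain from randomising among $M$ designs. A similar trade-off with the amount of randomness is known in distributed testing [1].

The upper bounds estimate the loss on separate observations, as in [13, 14]. The main work is in the lower bounds, where the prior has to be fitted to an arbitrary matrix. We subtract two draws from the posterior of an auxiliary Gaussian channel. This is a smooth version of the packing arguments used for Gelfand widths [11]. That conditioning on such a channel reduces the covariance at a small cost in entropy is an idea of Eldan [10]; see also [9]. We mix nearly orthogonal priors across scales in the manner of Spokoiny [15]. All proofs are in the supplementary material.

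## 3 Setting

Fix $\delta\in(0,1/3)$. The letters $c,C$ denote positive constants that depend only on $\delta$. We write $\|\cdot\|$ for the Euclidean norm, $\|\theta-A\|$ for the distance to a set $A$, and $|A|$ for the diameter of $A\subset\mathbb R^p$.

The function $H$ increases on $[1,p]$, with $\ell\le H(S)\le S\ell$. Moreover $H(2S)\ge1.18\,H(S)$ when $2S\le p$. We assume throughout that the largest sparsity $\bar S$ under consideration satisfies
$$\bar S\le c_0p,\qquad H(\bar S)\le c_0 n, \tag{3.1}$$
for a small enough $c_0=c_0(\delta)>0$.

### 3.1 Assumption on the noise $\epsilon$

**Assumption 3.1.** The $\epsilon_i$ are independent, and $\mathbb E e^{s\epsilon_i}\le e^{s^2/2}$ for all real $s$.

The upper bounds hold uniformly under this assumption, so the variances may be unknown and unequal. The lower bounds hold already for noise known to be $N(0,I_n)$.

### 3.2 Assumption on the design matrix $X$

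**Assumption 3.2.** Every column $X_i$ satisfies $\|X_i\|^2\le n$.

This only fixes the scale. An *$M$-design* is an observed random matrix, independent of $\epsilon$, with at most $M$ possible values, all satisfying Assumption 3.2. The probability $\mathbb P_\theta$ includes the draw of the design. The case $M=1$ is that of deterministic designs.

### 3.3 The separated sets

Let $J\ge1$, and let $S_0,\dots,S_J$ be positive integers with $S_j\ge2S_{j-1}$. For margins $\rho=(\rho_1,\dots,\rho_J)\in[0,\infty)^J$, set
$$\mathcal P(\rho)=l_0(S_0)\cup\bigcup_{j=1}^J\big\{\theta\in l_0(S_j):\ \|\theta-l_0(S_{j-1})\|\ge\rho_j\big\}.$$
This is the multi-index model of [7, Appendix A.2], for exactly sparse vectors. Our lower bounds use the alternatives
$$\mathcal A(S,u)=\big\{\theta\in l_0(S):\ n\|\theta-l_0(S/2)\|^2\ge u/4,\ \ n\|\theta\|^2\le2u\big\}.$$

### 3.4 Adaptive and honest confidence sets

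**Definition 3.1.** A confidence set $C_n$ is *$K$-adaptive and honest* on $\mathcal P$ if, for $j=0,\dots,J$,
$$\inf_{\theta\in\mathcal P}\mathbb P_\theta(\theta\in C_n)\ge1-\delta,\qquad \sup_{\theta\in\mathcal P\cap l_0(S_j)}\mathbb P_\theta\big(|C_n|^2>KS_j\ell/n\big)\le\delta .$$
The *price* $K^*(\rho)$ is the infimum of the $K\ge1$ for which some deterministic design admits a $K$-adaptive and honest set on $\mathcal P(\sqrt K\rho)$.

Thus the margins $\rho$ are attainable up to constants exactly when $K^*(\rho)$ stays bounded.

## 4 Estimation of $\theta$ and of the loss

We use two known facts.

**(R)** Let $\alpha\in(0,1)$, and let $B$ be an $r\times p$ matrix of independent uniform signs. For a fixed $v$, with probability at least $1-2e^{-c_\alpha r}$,
$$(1-\alpha)\|v\|\le\|Bv\|/\sqrt r\le(1+\alpha)\|v\|. \tag{4.1}$$
If $r\ge C_\alpha H(s)$, this holds simultaneously for all $v\in l_0(s)$, with the same probability [16, Section 5.6].

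**(L)** For every $n_0\in[n/2,n]$ there is a matrix $X^0\in\{\pm1\}^{n_0\times p}$ on which the lasso $\hat\theta$, with penalty $C\sqrt{n\ell}\,\|\cdot\|_1$, satisfies
$$\sup_{\theta\in l_0(S)}\mathbb P_\theta\big(\|\hat\theta-\theta\|^2>ES\ell/n\big)\le\delta/4,\qquad 1\le S\le\bar S, \tag{4.2}$$
for a constant $E=E(\delta)\ge1$. It suffices that $X^0$ satisfy (4.1) with $\alpha=1/4$ on $l_0(C\bar S)$. This follows from [4, Lemma 4.1 and Theorem 7.2], whose proof uses the noise only through the bound $\|(X^0)^T\epsilon\|_\infty\le C\sqrt{n\ell}$.

Let $\hat\theta^S$ keep the $S$ entries of $\hat\theta$ that are largest in modulus, with ties broken by index. It is a nearest point to $\hat\theta$ in $l_0(S)$. Hence, for $\theta\in l_0(S)$,
$$\|\hat\theta^S-\hat\theta\|\le\|\hat\theta-\theta\|,\qquad\|\hat\theta^S-\theta\|\le2\|\hat\theta-\theta\|. \tag{4.3}$$

Our designs consist of $X^0$ and of validation blocks. A *block* $(B,m)$ contains each row of a matrix $B\in\{\pm1\}^{r\times p}$ exactly $2m$ times. Let $\bar Y,\bar Y'\in\mathbb R^r$ be the averages of the first $m$ and of the last $m$ responses to each row, and put
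$$T(\tilde\theta)=r^{-1}\langle\bar Y-B\tilde\theta,\ \bar Y'-B\tilde\theta\rangle .$$

**Lemma 4.1.** Fix $B$, $\tilde\theta$ and $y>0$. Suppose that $v=\theta-\tilde\theta$ satisfies (4.1) with $\alpha=1/2$. Then, with probability at least $1-4e^{-y}$,
$$\|v\|^2/8-z\le T(\tilde\theta)\le4\|v\|^2+z,\qquad z=z(r,m,y):=\frac{2\sqrt{ry}+6y}{rm}.$$

When the block takes a constant share of the sample, $z$ is of order $\sqrt r/n$. The accuracy is therefore governed by the number $r$ of distinct rows.

## 5 Adaptive and honest confidence sets under the best design

### 5.1 Two sparsity indexes

**Construction of the confidence set.** Let $\bar S=S_1\ge2$ and $M\ge1$.

> **Algorithm 1.**
> 1. Set $r=\lceil C(1+H(S_1)/M)\rceil$, $m=\lfloor n/(4r)\rfloor$ and $z=z(r,m,\log(8/\delta))$.
> 2. Draw $B$ uniformly from the $M$ fixed sign matrices of Lemma B.1. Use the block $(B,m)$, and give the remaining rows to $X^0$.
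> 3. Compute the lasso $\hat\theta$ from $X^0$.
> 4. Return the ball $C_n$ with centre $\hat\theta^{S_1}$ and squared radius $8\,(T(\hat\theta^{S_1})+z)_+$.

**Main result.**

**Theorem 5.1.**

(i) For all $1\le S\le S_1$ and $\theta\in l_0(S)$, with probability at least $1-\delta$, Algorithm 1 gives
$$\theta\in C_n\qquad\text{and}\qquad|C_n|^2\le C\,\frac{S\ell+\sqrt{H(S_1)/M}}{n}.$$

(ii) For every $M$-design and every $0<u\le c\sqrt{H(S_1)/M}$, no test $\Psi$ satisfies
$$\mathbb P_0(\Psi=1)\le2\delta,\qquad\sup_{\theta\in\mathcal A}\mathbb P_\theta(\Psi=0)\le\delta \tag{5.1}$$
with $\mathcal A=\mathcal A(S_1,u)$. Consequently, every confidence set with coverage $1-\delta$ on $l_0(S_1)$ has
$$\mathbb P_0\big(|C_n|^2>c\sqrt{H(S_1)/M}/n\big)>\delta .$$

**Comparison with results in papers [2, 7, 13].** Take $M=1$. The test $\mathbf 1\{T(0)>z\}$ matches (ii). So the best deterministic design detects $S$-sparse vectors, $S\ge2$, at squared norm of order $\sqrt{H(S)}/n$. This answers the question of [2] for sparse vectors. Each random bit then gains a factor $\sqrt2$, down to the rate $1/n$ of that paper.

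After adjusting the constants, the deterministic design satisfies (4.1) with $\alpha=1/4$ at any prescribed multiple of the sparsity $S_1$. It thus belongs to the class of designs in [7]. The lower bounds of [13] therefore do not extend to every member of that class.

### 5.2 Multiple sparsities

**Construction of the confidence set.** Let $\bar S=S_J$ and $H_j=H(S_j)$. For $1\le j\le J$ put
$$t_j=n\rho_j^2+S_0\ell,\qquad x_j=\frac{\sqrt{H_j}}{t_j}.$$
Up to constants, $x_j$ is the share of the sample that level $j$ would need for validation if it were alone. Let $x_{(1)}\ge\dots\ge x_{(J)}$ be the ordered values, let $\nu_j$ be the rank of $x_j$, and set
$$N=N(\rho)=\sum_{k=1}^Jx_{(k)}\sqrt{\log(1+k)}.$$

> **Algorithm 2.**
> 1. Set $\omega_j=x_j\sqrt{\log(1+\nu_j)}/N$, $r_j=\lceil CH_j\rceil$ and $m_j=\lceil\omega_jn/(8r_j)\rceil$.
> 2. Fix $B_j\in\{\pm1\}^{r_j\times p}$ satisfying (4.1) with $\alpha=1/2$ on $l_0(2S_j)$. Use the blocks $(B_j,m_j)$, and give the remaining rows to $X^0$.
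> 3. Compute the lasso $\hat\theta$ from $X^0$, and $T_j=T(\hat\theta^{S_j})$ from block $j$.
> 4. Set $z_j=z(r_j,m_j,\log(16\nu_j^2/\delta))$ and $e_i=K_0S_i\ell/n$. Here $K_0=\max(E,64C_1N)$, and $C_1$ is the constant in (C.1).
> 5. Let $\hat\imath$ be the least $i\in\{0,\dots,J\}$ such that $\|\hat\theta-\hat\theta^{S_i}\|^2\le e_i$ and $T_j\le16e_i+z_j$ for all $j>i$. If there is none, let $\hat\imath=J$.
> 6. Return the ball with centre $\hat\theta^{S_{\hat\imath}}$ and radius $23\sqrt{e_{\hat\imath}}$.

**Main result.**

**Theorem 5.2.** For all sparsities and margins as in Section 3.3,
$$c\,\big(1+N(\rho)\big)\le K^*(\rho)\le C\,\big(1+N(\rho)\big).$$
The upper bound is attained by Algorithm 2.

**Discussion.** The sum in $N$ expresses a budget. The proof shows that level $j$ can only be served by the singular values of $X$ whose rank is of order $H_j$, and all levels share $\|X\|_F^2\le np$. The factor $\sqrt{\log(1+k)}$ is the cost of running the tests simultaneously. No design avoids either cost.

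The design of Algorithm 2 has sparse eigenvalues bounded from below, because it contains $X^0$. Its small blocks may violate the upper sparse eigenvalue bound of [7] at order $S_J$.

## 6 Examples

**Two indexes.** For $J=1$, Theorem 5.2 reads
$$K^*\asymp1+\frac{\sqrt{H(S_1)}}{n\rho_1^2+S_0\ell}.$$
No margin is needed if and only if $S_0\ell\gtrsim\sqrt{H(S_1)}$. Otherwise the optimal squared margin is of order $\sqrt{H(S_1)}/n$.

For instance, let $p=n^2$, $S_1\asymp n^{1/2}$ and $S_0\asymp n^a$. A Gaussian design needs $\rho_1^2\asymp n^{-1/2}$ for every $a<1/2$. The best design needs $n^{-3/4}\sqrt{\log n}$ for $a<1/4$, and no margin for $a\ge1/4$.

**All dyadic indexes.** Let $S_j=2^j$ with $S_J\ge\ell^3$, and let $n\rho_j^2=\Pi\sqrt{H_j}$ with $\Pi\ge1$. Then $x_j\le1/\Pi$ for all $j$. Also $x_j\ge1/(2\Pi)$ whenever $S_j\ge\ell^2$, which holds for at least a third of the indexes. Hence $N\asymp J\sqrt{\log(1+J)}/\Pi$, and these margins are attainable if and only if
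$$\Pi\gtrsim\log S_J\,\sqrt{\log\log S_J}.$$

**Approximate sparsity.** Paper [7] also considers enlarged sets, made of the $\bar p$-sparse vectors whose squared distance to $l_0(S_1)$ is at most of order $S_1\ell/n$. Such a set, taken without a norm bound, contains $\mathcal A(\bar p,u)$ for $u\le cS_1\ell$.

Apply Theorem 5.1(ii) at sparsity $\bar p$. Under every deterministic design, a confidence set that is honest on the enlarged set has squared diameter at $0$ of order at least $\min(S_1\ell,\sqrt{H(\bar p)})/n$, with probability more than $\delta$. When $H(\bar p)\asymp n$, this is the first line of Table 1. So on the largest enlarged sets no deterministic design improves on the rate of [7], although a polynomial improvement is possible on the exactly sparse sets.

**Conclusion.** We have characterised the margins attainable by a deterministic design, and attained them with computable confidence sets. The results are sharp up to constants, which we have not optimised. The sign matrices are shown to exist by a random draw, and we give no explicit construction.

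---

# Supplementary material

## A Proof for Lemma 4.1

Write $\bar Y=B\theta+\zeta/\sqrt m$ and $\bar Y'=B\theta+\zeta'/\sqrt m$. The $2r$ entries of $\zeta,\zeta'$ satisfy Assumption 3.1. With $b^2=\|Bv\|^2/r$,
$$T(\tilde\theta)=b^2+\frac{\langle Bv,\zeta+\zeta'\rangle}{r\sqrt m}+\frac{\langle\zeta,\zeta'\rangle}{rm}.$$
The second term is sub-Gaussian with variance proxy $2b^2/(rm)$. With probability at least $1-2e^{-y}$, its modulus is at most $2b\sqrt{y/(rm)}\le b^2/2+2y/(rm)$.

For $|s|\le1/2$ we have $\mathbb Ee^{s\zeta_i\zeta_i'}\le\mathbb Ee^{s^2\zeta_i^2/2}\le(1-s^2)^{-1/2}\le e^{s^2}$. Chernoff's bound with $s=\min(\sqrt{y/r},1/2)$ gives $|\langle\zeta,\zeta'\rangle|\le2\sqrt{ry}+4y$ with probability at least $1-2e^{-y}$.

So $|T(\tilde\theta)-b^2|\le b^2/2+z$. The lemma follows from $\|v\|^2/4\le b^2\le9\|v\|^2/4$. ∎

## B Proof for Theorem 5.1

### B.1 The upper bound

**Lemma B.1.** For $r=\lceil C(1+H(S_1)/M)\rceil$, there are $B_1,\dots,B_M\in\{\pm1\}^{r\times p}$ such that every $v\in l_0(2S_1)$ satisfies (4.1) with $\alpha=1/2$ for all but at most $\delta M/4$ of them.

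*Proof.* Draw the matrices independently. For each support of size $2S_1$, take a $(\sqrt\delta/16)$-net of the corresponding unit sphere. These nets have at most $e^{C'H(S_1)}$ points in total, with $C'=C'(\delta)$.

By (R), a given net point violates (4.1) with $\alpha=1/4$ for more than $\delta M/8$ matrices with probability at most $2^Me^{-c'rM}$, where $c'=c'(\delta)>0$. For $C$ large there is thus a realisation in which this happens at no net point, and in which the stacked matrix satisfies (4.1) with $\alpha=1/4$ on $l_0(2S_1)$.

Write a unit vector $v\in l_0(2S_1)$ as $v_0+v_1$, where $v_0$ is a net point, $v_1\in l_0(2S_1)$ and $\|v_1\|^2\le\delta/256$. Then $\sum_i\|B_iv_1\|^2/r\le2M\delta/256$. So $\|B_iv_1\|/\sqrt r>1/4$ for at most $\delta M/8$ indexes. The triangle inequality concludes. ∎

In Algorithm 1, (3.1) gives $n/8\le rm\le n/4$. Hence $X^0$ has at least $n/2$ rows, and $nz\le C\sqrt r$.

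The vector $v=\theta-\hat\theta^{S_1}$ lies in $l_0(2S_1)$. It is independent of $B$ and of the noise in the block. Combine (4.2), (4.3), Lemma B.1 and Lemma 4.1. Outside an event of probability $\delta/4+\delta/4+\delta/2$,
$$\|v\|^2\le8\big(T(\hat\theta^{S_1})+z\big)\le32\|v\|^2+16z\le128ES\ell/n+16z .$$
This proves (i).

### B.2 A related testing problem

In the lower bounds, $\epsilon\sim N(0,I_n)$. Suppose that $C_n$ has coverage $1-\delta$ on $\{0\}\cup\mathcal A$, that $\mathbb P_0(|C_n|>R)\le\delta$, and that all points of $\mathcal A$ have norm larger than $R$. Then the test
$$\Psi=\mathbf 1\{C_n\text{ contains a point of norm}>R\} \tag{B.1}$$
satisfies (5.1).

Fix $\eta=\eta(\delta)>0$ so small that $3\eta<1-3\delta$ and $1-6\eta+(1-3\delta-3\eta)^2\ge e^\eta+\eta$.

**Lemma B.2.** Suppose that some test satisfies (5.1). Let $\vartheta$ be a random vector independent of $X$. Let $G$ be an event, possibly depending on $X$, such that $\mathbb P(G)\ge1-3\eta$ and $\vartheta\in\mathcal A$ on $G$. Let $(\tilde\vartheta,\tilde G)$ be a conditionally independent copy given $X$. Then
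$$\mathbb E\big[e^{\langle X\vartheta,X\tilde\vartheta\rangle}\mathbf 1_G\mathbf 1_{\tilde G}\big]\ge e^\eta+\eta. \tag{B.2}$$

*Proof.* Let $L(X,y)=\mathbb E[\mathbf 1_G\,e^{\langle y,X\vartheta\rangle-\|X\vartheta\|^2/2}\mid X]$. Then $\mathbb E_0L=\mathbb P(G)$, and $\mathbb E_0L^2$ is the left side of (B.2).

If $Y=X\vartheta+\epsilon$ with independent noise, then $\mathbb E_0L\Psi=\mathbb P(G,\Psi=1)\ge1-3\eta-\delta$. Therefore
$$1-3\delta-3\eta\le\mathbb E_0(L-1)\Psi\le\big(\mathbb E_0L^2-1+6\eta\big)^{1/2},$$
and the choice of $\eta$ gives the claim. ∎

### B.3 The difference of two posterior draws

Let $2\le S\le c_0p$ and $u>0$. Put $k=\lfloor S/2\rfloor\ge S/3$ and $q=\lfloor p/k\rfloor\ge p/S$. Take $k$ disjoint groups of $q$ coordinates. Independently in each group, choose one coordinate uniformly and give it a uniform sign. Set all other coordinates to zero. The resulting vector $\xi$ is symmetric, and $\mathbb E\xi\xi^T\preceq(S/p)I$.

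Let $W$ be a matrix with $p$ columns, let $g$ be an independent standard Gaussian vector, and put $Z=W\xi+g$. Let $(\xi',g')$ be a conditionally independent copy of $(\xi,g)$ given $Z$. Then
$$(\xi',g')\overset{d}{=}(\xi,g),\qquad W(\xi-\xi')=g'-g. \tag{B.3}$$
Our prior is the law of
$$\vartheta=a(\xi-\xi'),\qquad a^2=u/(nS).$$

**Lemma B.3.** If $\log\det(I+\frac SpWW^T)\le\eta H(S)/60$, then $\mathbb P(\vartheta\in\mathcal A(S,u))\ge1-\eta$.

*Proof.* We always have $\vartheta\in l_0(S)$ and $n\|\vartheta\|^2\le4kna^2\le2u$.

Let $U_i,U_i'$ be the positions chosen by $\xi,\xi'$ in group $i$. The $U_i$ are independent, and the Gaussian law maximises entropy for a given covariance. So the mutual informations satisfy
$$\sum_iI(U_i;Z)\le I(\xi;Z)\le\tfrac12\log\det\big(I+\tfrac SpWW^T\big)\le\eta H(S)/120 .$$
Apply Fano's inequality to each chain $U_i\to Z\to U_i'$. For $c_0$ small we have $H(S)/k\le6\log q$, and
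$$\frac1k\sum_i\mathbb P(U_i=U_i')\le\frac{\eta}{20}+\frac{\log2}{\log q}\le\frac\eta{10}.$$
By Markov's inequality, with probability at least $1-\eta$ the positions coincide in at most $k/10$ groups. In that case $\xi-\xi'$ has at least $1.8k$ entries of modulus one. Its squared distance to $l_0(S/2)=l_0(k)$ is then at least $0.8k\ge S/4$. ∎

### B.4 The lower bound

Let $S=S_1$, and let $X^{(1)},\dots,X^{(M)}$ be the possible designs. Put $\sigma^2=60Mu/(\eta H(S))$, and let $W$ be the stack of the matrices $aX^{(i)}/\sigma$. Then
$$\log\det\big(I+\tfrac SpWW^T\big)\le\tfrac Sp\|W\|_F^2\le Mu/\sigma^2,$$
so Lemma B.3 applies. We draw $\vartheta$ independently of $X$.

Let $D=X\vartheta$. By (B.3), given $X$, the vector $D/\sigma$ is a difference of two standard Gaussian vectors, which need not be independent. The Cauchy–Schwarz inequality gives
$$\mathbb E\big[e^{\langle h,D\rangle}\mid X\big]\le e^{2\sigma^2\|h\|^2},\qquad h\in\mathbb R^n .$$
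Moreover $\mathbb E\|D\|^2\le4a^2\,\mathbb E\|X\xi\|^2\le4u$. So the event $G=\{\vartheta\in\mathcal A(S,u),\ \|D\|^2\le4u/\eta\}$ has probability at least $1-2\eta$.

Integrating the copy first, we bound the left side of (B.2) by
$$\mathbb E\big[e^{2\sigma^2\|D\|^2}\mathbf 1_G\big]\le\exp\Big(\frac{480Mu^2}{\eta^2H(S)}\Big).$$
If $u^2\le\eta^3H(S)/(480M)$, this is at most $e^\eta$, and no test satisfies (5.1). The statement on confidence sets follows from (B.1), with the largest such $u$ and $R^2=u/(8n)$. ∎

## C Proof for Theorem 5.2

### C.1 The confidence set is honest and adaptive

**Step 1: The design.** We have $\sum_j\omega_j=1$, and the $H_j$ grow geometrically. By (3.1), the blocks use at most $n/4+2\sum_jr_j\le n/2$ rows.

We also have $\log(16\nu_j^2/\delta)\le C\log(1+\nu_j)\le C\ell\le CH_j$ and $r_jm_j\ge\omega_jn/8$. Hence, for a constant $C_1$,
$$nz_j\le C_1\sqrt{H_j\log(1+\nu_j)}/\omega_j=C_1Nt_j. \tag{C.1}$$

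**Step 2: The diameter.** Let $\theta\in l_0(S_j)$. With probability at least $1-\delta$, we have $\|\hat\theta-\theta\|^2\le e_j$ and the conclusion of Lemma 4.1 holds for every block $j'\ge\max(j,1)$. Indeed, the failure probability is at most $\delta/4+\sum_{\nu\ge1}\delta/(4\nu^2)\le\delta$. We work on this event.

By (4.3), $\|\hat\theta-\hat\theta^{S_j}\|^2\le e_j$, and $\|\theta-\hat\theta^{S_{j'}}\|^2\le4e_j$ for $j'\ge j$. So $T_{j'}\le16e_j+z_{j'}$ for all $j'>j$. It follows that $\hat\imath\le j$ and $|C_n|^2\le46^2e_j$.

**Step 3: Coverage.** Suppose in addition that $j=0$ or $\|\theta-l_0(S_{j-1})\|^2\ge K_0\rho_j^2$. If $\hat\imath=j$, then $\theta\in C_n$ by Step 2.

Suppose that $\hat\imath=i<j$, and put $\Delta=\|\theta-\hat\theta^{S_i}\|$. Then $\Delta^2\ge K_0\rho_j^2$. The definition of $\hat\imath$ gives
$$\|\theta-\hat\theta^{S_j}\|^2\le8(T_j+z_j)\le128e_i+16z_j,\qquad\|\hat\theta^{S_j}-\hat\theta^{S_i}\|^2\le\|\hat\theta-\hat\theta^{S_i}\|^2\le e_i .$$
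Thus $\Delta^2\le258e_i+32z_j$. By (C.1),
$$32z_j\le\frac{K_0t_j}{2n}=\frac{K_0\rho_j^2+e_0}2\le\frac{\Delta^2+e_i}2 .$$
So $\Delta^2\le517e_i<23^2e_i$, and $\theta\in C_n$.

Larger margins give a smaller model. Hence $K^*(\rho)\le46^2K_0\le C(1+N)$.

### C.2 The lower bound

Suppose that a deterministic design $X$ admits a $K$-adaptive and honest set on $\mathcal P(\sqrt K\rho)$, with $K\ge1$. It suffices to prove that $N\le CK$.

Put $u_j=8Kt_j$ and $\mathcal A=\bigcup_{j\ge1}\mathcal A(S_j,u_j)$. Then $\mathcal A\subset\mathcal P(\sqrt K\rho)$, and every point of $\mathcal A$ has squared norm at least $2KS_0\ell/n$. By (B.1), some test satisfies (5.1). In particular $X\neq0$.

Call $j\ge1$ *regular* if $u_j\le S_j/4$.

**Step 1: Sharing the spectrum among the levels.** Let $\Lambda=XX^T/(np)$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$ and a fixed orthonormal eigenbasis. By Assumption 3.2, $\sum_i\lambda_i\le1$. Define
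$$w_j=\sum_i\lambda_i\min(i/H_j,\ H_j/i)^{1/4}>0 .$$
Since $H_{j+1}\ge1.18H_j$,
$$\sum_jw_j\le C. \tag{C.2}$$

For $i\le s$ we have $\min(i/H_j,H_j/i)\ge(i/s)\min(s/H_j,H_j/s)$. Also $\sum_{i\le s}(i/s)^{1/4}\ge4s/5$. Therefore $w_j\ge\frac45s\lambda_s\min(s/H_j,H_j/s)^{1/4}$. With $A=(180/\eta)^2$ and $\tau_j=Aw_j/H_j$, this reads
$$\frac{\lambda_s}{\tau_j}\le\frac5{4A}\begin{cases}(H_j/s)^{5/4},&s\le H_j,\\ (H_j/s)^{3/4},&s>H_j.\end{cases} \tag{C.3}$$

Let $Q_j$ project on the first $\lfloor H_j\rfloor$ eigenvectors, and let $P_j=I-Q_j$. Since $\log(1+x)\le\sqrt x$,
$$\log\det(I+Q_j\Lambda Q_j/\tau_j)\le\sqrt{\tfrac5{4A}}\sum_{s\le H_j}(H_j/s)^{5/8}\le\frac{3H_j}{\sqrt A}=\frac{\eta H_j}{60}. \tag{C.4}$$

Define
$$\Gamma_j=u_j(\tau_jQ_j+\Lambda P_j),\qquad\kappa_j=u_j\tau_j\sqrt{H_j}=8AKw_j/x_j .$$
The $\Gamma_j$ are diagonal in the eigenbasis. By (C.3), the $s$-th entry of $\Gamma_j$ is at most $\kappa_jH_j^{-1/2}\min(1,(H_j/s)^{3/4})$. So $\|\Gamma_j\|_{\rm op}\le\kappa_j/\sqrt{H_j}$, and for $j\le j'$,
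$$\operatorname{tr}(\Gamma_j\Gamma_{j'})\le\frac{\kappa_j\kappa_{j'}}{\sqrt{H_jH_{j'}}}\int_0^\infty\Big(\frac{H_j}s\Big)^{3/4}\min\Big(1,\frac{H_{j'}}s\Big)^{3/4}ds=6\kappa_j\kappa_{j'}\Big(\frac{H_j}{H_{j'}}\Big)^{1/4}. \tag{C.5}$$

**Step 2: One prior for each regular level.** Fix a regular $j$, and drop the index. Apply Section B.3 with $S=S_j$, $u=u_j$ and $W=aQX/\sqrt{u\tau}$. Then $\frac SpWW^T=Q\Lambda Q/\tau$. By (C.4) and Lemma B.3, $\mathbb P(\vartheta\in\mathcal A)\ge1-\eta$.

By (B.3),
$$D:=X\vartheta=V-V',\qquad V=aPX\xi-\sqrt{u\tau}\,Qg,$$
where $V'$ is the same function of $(\xi',g')$. The vectors $V$ and $V'$ have the same symmetric law, and $\mathbb EVV^T\preceq\Gamma$. Hence $\mathbb EDD^T\preceq4\Gamma$.

Put $f_i=2aPX_i$. Use the Cauchy–Schwarz inequality, the independence of $g$ and of the groups, and $1+x\le e^x$. For every $h\in\mathbb R^n$, this gives
$$\mathbb Ee^{\langle h,D\rangle}\le\mathbb Ee^{2\langle h,V\rangle}\le e^{\Phi(h)},\qquad\Phi(h):=2u\tau\|Qh\|^2+\frac Sp\sum_{i=1}^p\big(\cosh\langle h,f_i\rangle-1\big)\ge0. \tag{C.6}$$

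By regularity, $\|f_i\|^2\le4u/S\le1$. Also $\frac Sp\sum_if_if_i^T=4u\Lambda P$. Since $\cosh x-1\le x^2$ on $[-1,1]$,
$$\Phi(h)\le4h^T\Gamma h\qquad\text{for }\|h\|\le1. \tag{C.7}$$
We now restore the index and write $\vartheta_j,D_j,\Phi_j$.

**Step 3: Interaction between two levels.** Let $j\le j'$ be regular, and suppose that $\kappa_j\le\sqrt{H_j}/4$. For $\|f\|\le1$ we then have $4f^T\Gamma_jf\le1$. By (C.6) and (C.7),
$$\mathbb E\cosh\langle f,D_j\rangle\le e^{4f^T\Gamma_jf}\le1+8f^T\Gamma_jf .$$
Apply this to the vectors $f_i$ of level $j'$, and use $\mathbb ED_jD_j^T\preceq4\Gamma_j$ for the quadratic part of $\Phi_{j'}$. We get
$$\mathbb E\Phi_{j'}(D_j)\le8u_{j'}\tau_{j'}\operatorname{tr}(Q_{j'}\Gamma_j)+32u_{j'}\operatorname{tr}(\Lambda P_{j'}\Gamma_j)\le32\operatorname{tr}(\Gamma_j\Gamma_{j'}).$$
With (C.5),
$$\mathbb E\Phi_{j'}(D_j)\le192\,\kappa_j\kappa_{j'}\,1.18^{-(j'-j)/4}. \tag{C.8}$$

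**Step 4: Every regular level has $\kappa_j>\eta/14$.** Otherwise (C.8) gives $\mathbb E\Phi_j(D_j)\le\eta^2$. The event $G=\{\vartheta_j\in\mathcal A,\ \Phi_j(D_j)\le\eta\}$ then has probability at least $1-2\eta$. By (C.6), the left side of (B.2) is at most $\mathbb E[e^{\Phi_j(D_j)}\mathbf 1_G]\le e^\eta$. This contradicts Lemma B.2.

**Step 5: For $b\ge1$, at most $e^{Cb^2}$ regular levels have $\kappa_j\le b$.** Let $F_b$ be the set of these levels. Choose a positive integer $d\le C\log(2b)$ such that
$$1.18^d\ge16b^2,\qquad192b^2\sum_{i\ge1}1.18^{-di/4}\le\eta^2 .$$
Remove from $F_b$ the levels below $d$, and keep a largest residue class modulo $d$ of the rest. The resulting set $F$ satisfies $\#F_b\le d(1+\#F)$. For $j\in F$ we have $H_j\ge1.18^d\ge16b^2$, so (C.8) applies.

Suppose that $F$ is not empty. For $j\in F$ let
$$G_j=\Big\{\vartheta_j\in\mathcal A,\quad\Phi_j(D_j)\le192b^2/\eta,\quad\sum_{j'\in F,\ j'>j}\Phi_{j'}(D_j)\le\eta\Big\}.$$
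By (C.8) and Markov's inequality, $\mathbb P(G_j)\ge1-3\eta$.

Denote independent copies by a tilde. For $j\le j'$ in $F$, (C.6) gives
$$\mathbb E\big[e^{\langle D_j,\tilde D_{j'}\rangle}\mathbf 1_{G_j}\mathbf 1_{\tilde G_{j'}}\big]\le\mathbb E\big[e^{\Phi_{j'}(D_j)}\mathbf 1_{G_j}\big]\le\begin{cases}e^{192b^2/\eta},&j=j',\\ e^\eta,&j<j'.\end{cases}$$
The left side is symmetric in $j$ and $j'$. Apply Lemma B.2 to $(\vartheta_j,G_j)$ with $j$ drawn uniformly from $F$. We obtain
$$e^\eta+\eta\le\frac{e^{192b^2/\eta}}{\#F}+e^\eta .$$
So $\#F\le\eta^{-1}e^{192b^2/\eta}$, which proves the claim.

**Step 6: Conclusion.** List the regular levels as $j_1,j_2,\dots$ in increasing order of $\kappa_j$. Step 5 gives $\log(1+k)\le C\max(1,\kappa_{j_k})^2$. With Step 4, this yields $\sqrt{\log(1+k)}\le C\kappa_{j_k}$. By the definition of $\kappa_j$ and (C.2),
$$\sum_kx_{j_k}\sqrt{\log(1+k)}\le C\sum_kx_{j_k}\kappa_{j_k}\le CK\sum_jw_j\le CK .$$

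If $j$ is not regular, then $t_j\ge\max(\ell,S_j/(32K))$. Since $H_j\le S_j\ell$,
$$x_j\le32K\min(S_j/\ell,\ \ell/S_j)^{1/2}.$$
The $S_j$ at least double at each step, so the $k$-th largest of these numbers is at most $32K\,2^{-(k-2)/4}$. Their sum against the weights $\sqrt{\log(1+k)}$ is therefore at most $CK$ as well.

Interleave the two lists. This at most doubles each rank, and $\log(1+2k)\le2\log(1+k)$. We obtain an ordering of all the $x_j$ whose weighted sum is at most $CK$. The weights increase, so the decreasing ordering has the smallest weighted sum. Hence $N\le CK$. ∎
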